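# One Inequality: A Short Proof of Exact Worst-Case Reliability in Complementary Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

In a chain of complementary services, small incentive errors accumulate. The main theorem of the StructPay paper (Anonymous, 2026) computes the resulting worst risk over approximate coarse correlated equilibria, for arbitrary nonnegative bonuses and tolerances. We give a shorter, self-contained proof of the full theorem. One pointwise inequality yields the upper bound, and its equality case yields the matching equilibrium. The argument needs no auxiliary prefix events, no case-by-case calculation of the gain from working, and no decomposition into modules. It applies unchanged to rooted forests and produces a worst equilibrium on at most $n+1$ profiles. We also give a short proof of that paper's homogeneous commitment law. For failure target $\delta\le1/3$ and tolerance $\varepsilon\ge c\delta$, where $c$ is the effort cost, the constants become $4/9$ and $4$ in place of $3/16$ and $5$.

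## 1 Introduction

A principal who pays for shared success needs to know how badly a team can perform when its members respond only approximately to incentives. Anonymous (2026, Theorem 1) settles this for workflows in which each verification item needs the effort of one service and, unless the link is cut, of its predecessor. We call that paper StructPay. Its worst-risk recurrence underlies its optimizer and its commitment laws. The original proof is elementary, but it takes two avoidable detours.

**Detour 1: auxiliary prefix events.** The objective counts failed items. The original upper bound instead tracks whether anyone in a prefix shirks. It bounds a deviation gain event by event, and then passes from prefixes back to items.

**Detour 2: a second deviation calculation.** To show attainment, the original proof builds a distribution inside each module. It recomputes the same gain in three cases, splits on the sign of the incentive margin, and checks that the modules can be recombined.

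Both detours disappear once the gain from working is bounded by an affine function of the item outcomes themselves. The bound is an equality whenever no effort is wasted, so the same calculation proves both directions. The contributions are:

- **A simpler exact-risk proof.** One inequality and its equality case prove the whole theorem, including zero bonuses, zero tolerances and saturation. The same lines cover rooted forests.
- **A short commitment proof.** In the homogeneous regime above, a telescoping sum and Cauchy–Schwarz give the lower bound, and a one-step induction gives the upper bound.

## 2 Related Work

**Exact risk in workflows.** The closest work, and the only earlier proof we know, is Appendix B of StructPay. The model and recurrence come from that paper. So do the ideas of testing the deviation to effort, inducting along the workflow, and attaining the bound with active prefixes. Our check of the deviation to shirking is also theirs. The new step is inequality (6), used together with its equality case. For the commitment law we keep their use of Cauchy–Schwarz and of balanced modules, and replace the surrounding estimates.

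**Teams and imperfect responses.** Winter (2004) studies rewards that make full effort the only equilibrium. Dütting et al. (2025) compare the principal's utility under correlated and pure equilibria of multi-agent contracts. Wu et al. (2021) show that an approximate correlated equilibrium can avoid the unique outcome of iterated dominance altogether. Our proof uses none of these results.

**Proof devices.** Averaging a pointwise deviation inequality is the method of smoothness arguments (Roughgarden, 2015). Reading a recurrence as the extreme solution of linear inequalities is in the spirit of Cottle & Veinott (1972). Thresholding all coordinates at one uniform variable is the classical comonotone coupling, familiar from the Lovász extension (Lovász, 1983). We borrow these ideas and verify directly everything we need from them.

## 3 Problem Setup

We use the StructPay model. Services $1,\dots,n$ are divided into contiguous modules whose first members form a set $R\ni1$. The *parent* of $i$ is $\pi(i)=0$ for $i\in R$, and $\pi(i)=i-1$ otherwise. Service $i$ has effort $a_i\in\{0,1\}$, cost $c_i>0$, bonus $b_i\ge0$, tolerance $\varepsilon_i\ge0$ and weight $d_i>0$, with $\sum_i d_i=1$.

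Put $a_0=x_0=1$. Item outcomes, success probability and utilities are

$$x_i=a_{\pi(i)}a_i,\qquad p_R(a)=\sum_{i=1}^n d_ix_i,\qquad u_i(a)=b_ip_R(a)-c_ia_i. \tag{1}$$

A distribution on profiles is an *approximate coarse correlated equilibrium* (CCE) if

$$\mathbb E[u_i(r,a_{-i})-u_i(a)]\le\varepsilon_i\qquad\text{for all } i \text{ and } r\in\{0,1\}. \tag{2}$$

The worst risk $\mathcal R(R,b,\boldsymbol\varepsilon)$ is the supremum of $\mathbb E[1-p_R(a)]$ over these distributions.

Write $w_i=b_id_i$ and $y_i=w_i-c_i$. The StructPay recurrence is $Q_0=0$ and

$$Q_i=\begin{cases}1,&y_i\le0,\\[2pt] \min\{1,\;Q_{\pi(i)}+(\varepsilon_i+c_iQ_{\pi(i)})/y_i\},&y_i>0.\end{cases} \tag{3}$$

## 4 One Inequality: Replacing Efforts by Outcomes

A successful item implies effort, so $a_i\ge x_i$. Strict inequality means that the effort of service $i$ is wasted.

Suppose service $i$ switches to working. Its own item now succeeds whenever its parent's item does, no item is harmed, and its extra cost is at most $c_i(1-x_i)$. Its gain is therefore at least

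$$w_i(x_{\pi(i)}-x_i)-c_i(1-x_i).$$

The mean of this expression depends only on two item failure probabilities. Recurrence (3) makes each failure probability, in turn, as large as possible while keeping that mean at most $\varepsilon_i$. When nobody wastes effort, the expression is exactly the gain, so nothing has been lost in the bound.

## 5 Exact Risk and Its Cost

**Exact risk.** The first result is Theorem 1 of StructPay, with a support bound added.

**Theorem 1 (Exact worst-case reliability).** *For any root set $R$, positive costs and weights, and nonnegative bonuses and tolerances,*

$$\mathcal R(R,b,\boldsymbol\varepsilon)=\sum_{i=1}^n d_iQ_i.$$

*This value takes $O(n)$ arithmetic operations to compute. It is attained by the approximate CCE $a_i=\mathbf 1\{U>Q_i\}$, where $U$ is uniform on $(0,1]$, which uses at most $n+1$ profiles.*

**Why the order suffices.** The proof (Appendix B) uses only $0\le\pi(i)<i$. The theorem therefore holds for every such parent map in (1), that is, for every rooted forest.

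**The commitment law.** Return to contiguous modules, and take $d_i=1/n$, $c_i=c>0$ and $\varepsilon_i=\varepsilon>0$. Let $B_s^*$ be the infimum of $\sum_i b_i$ over all designs with exactly $s$ modules and worst risk at most $\delta$.

**Theorem 2 (Commitment bounds).** *If $0<\delta\le1/3$, $\varepsilon\ge c\delta$ and $1\le s\le n$, then*

$$\frac49\,\frac{\varepsilon n^3}{\delta s}\;\le\;B_s^*\;\le\;4\,\frac{\varepsilon n^3}{\delta s}. \tag{4}$$

This implies Theorem 3 of StructPay, which assumes $\delta\le1/4$ and has constants $3/16$ and $5$. The proof is in Appendix C.

## 6 Comparison with the Original Proof

Table 1 lists the steps that change.

**Table 1: The two proofs of Theorem 1.**

| Step | StructPay, Appendix B | This proof |
|---|---|---|
| Quantity bounded | Prefix failure, then item failure | Item failure |
| Gain from working, upper bound | Calculated event by event | Inequality (6) |
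| Gain from working, attainment | Recalculated in three cases | Equality in (6) |
| Sign of $y_i$ in these two steps | A separate split in each | Absorbed once in (5) |
| Modules | Treated singly, then recombined | Not used |
| Profiles in the worst equilibrium | Up to $2^n$ | At most $n+1$ |

**A worked check.** Take StructPay's three-service example: $c_i=1$, $d_i=1/3$, $b_i=6$ and $\varepsilon_i=.05$, with a cut before service 3. Then $Q=(.05,.15,.05)$. Our equilibrium plays $000$, $101$ and $111$ with probabilities $.05$, $.10$ and $.85$. By always working, services 1 and 3 each gain $.05$, and service 2 gains $.10-.05=.05$. The risk is $.05+.10/3=1/12$, matching the value reported there.

## 7 Scope and Outlook

The exact-risk formula for chains is due to StructPay, and our main contribution is its proof. Theorem 1 allows each item at most one prerequisite service. With several prerequisites, the overlap between their failures matters, and we claim no formula for that case. Theorem 2 is restricted to homogeneous services and contiguous modules. We do not revisit StructPay's optimizer or experiments.

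## 8 Conclusion

The gain from working is at least an affine function of two item outcomes, with equality when no effort is wasted. Averaging this fact bounds every approximate CCE, and one random threshold attains all the bounds together.

## Reproducibility Statement

The appendices contain complete proofs. They rely on no computation and on no cited result.

## AI Use Statement

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## References

Anonymous. StructPay: Joint workflow and reward design for reliable agent services. Manuscript under double-blind review for ICLR 2027, 2026.

Richard W. Cottle and Arthur F. Veinott, Jr. Polyhedral sets having a least element. *Mathematical Programming*, 3:238–249, 1972.

Paul Dütting, Tomer Ezra, Michal Feldman, and Thomas Kesselheim. Black-box lifting and robustness theorems for multi-agent contracts. arXiv:2511.19358, 2025.

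László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257. Springer, 1983.

Tim Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5):1–42, 2015.

Eyal Winter. Incentives and discrimination. *American Economic Review*, 94(3):764–773, 2004.

Jibang Wu, Haifeng Xu, and Fan Yao. Uncoupled bandit learning towards rationalizability: Benchmarks, barriers, and algorithms. arXiv:2111.05486, 2021.

## A Proof Roadmap

Appendix B is the entire proof of the main theorem and uses only the definitions in Section 3. Appendix C derives Theorem 2 from it.

## B Exact-Risk Proof

Since $y_i+c_i=w_i\ge0$, both branches of (3) say that

$$Q_i\ \text{ is the largest } t\in[0,1] \text{ with }\ y_it\le\varepsilon_i+w_iQ_{\pi(i)}. \tag{5}$$

The value $t=Q_{\pi(i)}$ qualifies, so $Q_i\ge Q_{\pi(i)}$.

**The inequality.** By (1), switching $a_i$ to $r$ gains $(r-a_i)D_i$, where

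$$D_i=w_ia_{\pi(i)}-c_i+b_i\sum_{j:\,\pi(j)=i}d_ja_j.$$

Drop the nonnegative sum, and then use $a\ge x$ coordinatewise:

$$(1-a_i)D_i\;\ge\;w_i(a_{\pi(i)}-x_i)-c_i(1-a_i)\;\ge\;w_i(x_{\pi(i)}-x_i)-c_i(1-x_i). \tag{6}$$

Equality holds throughout when $a=x$, because each dropped term then contains $(1-a_i)a_j=a_j-x_j=0$. For any distribution, put $q_i=\Pr(x_i=0)$. The risk is $\sum_i d_iq_i$, and the right side of (6) has mean $y_iq_i-w_iq_{\pi(i)}$.

**Upper bound.** In an approximate CCE, (2) and (6) give $y_iq_i\le\varepsilon_i+w_iq_{\pi(i)}$. By (5) and induction from $q_0=Q_0=0$, we get $q_i\le Q_i$ for all $i$.

**Attainment.** Let $a_i=\mathbf 1\{U>Q_i\}$ with $U$ uniform on $(0,1]$. Since $Q_i\ge Q_{\pi(i)}$, we have $a=x$ and hence $q=Q$. So (6) is an equality, and switching to $1$ has expected gain $y_iQ_i-w_iQ_{\pi(i)}\le\varepsilon_i$ by (5). Switching to $0$ never gains: if $a_i=1$, then $a_{\pi(i)}=1$ and $Q_i<1$, so $D_i\ge y_i>0$. This distribution is thus an approximate CCE with risk $\sum_i d_iQ_i$.

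Finally, (3) costs $O(1)$ operations per service, and $n$ thresholds divide $(0,1]$ into at most $n+1$ intervals. ∎

## C Commitment Proof

**Lower bound.** Take any design with $s$ modules and worst risk at most $\delta$. For $0\le i\le n$ set $h_i=\max\{0,3\delta-Q_i\}$, and for $i\ge1$ set $g_i=h_{\pi(i)}^3-h_i^3\ge0$. Theorem 1 gives $\sum_i Q_i\le n\delta$, and the $g_i$ telescope within each module. Hence

$$\sum_{i=1}^n h_i\ge2n\delta,\qquad \sum_{i=1}^n g_i\le s(3\delta)^3.$$

If $h_i>0$, then $Q_i<3\delta\le1$, so the constraint in (5) is tight at $Q_i$. In that case

$$w_i(h_{\pi(i)}-h_i)=w_i(Q_i-Q_{\pi(i)})=\varepsilon+cQ_i\ge\varepsilon.$$

Since $g_i\ge3h_i^2(h_{\pi(i)}-h_i)$, we obtain $w_ig_i\ge3\varepsilon h_i^2$. This also holds when $h_i=0$. By Cauchy–Schwarz,

$$27s\delta^3\sum_i w_i\;\ge\;\Big(\sum_i\sqrt{w_ig_i}\Big)^2\;\ge\;3\varepsilon(2n\delta)^2.$$

As $b_i=nw_i$, this is the lower bound in (4).

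**Upper bound.** Choose $s$ modules of length at most $m=\lceil n/s\rceil\le2n/s$. Pay every service $nw$, where $w=m(c+\varepsilon/\delta)>c$.

We show by induction that the $k$th service $i$ of a module has $Q_i\le t$, where $t=k\delta/m\le\delta$. The induction hypothesis, or $Q_0=0$ when $k=1$, gives $Q_{\pi(i)}\le t-\delta/m$. By (5),

$$(w-c)Q_i\le\varepsilon+w(t-\delta/m)=wt-c\delta\le(w-c)t,$$

as required. By Theorem 1 the worst risk is at most $\delta$. Since $c\le\varepsilon/\delta$, the total bonus is $n^2m(c+\varepsilon/\delta)\le4\varepsilon n^3/(\delta s)$. ∎
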